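\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trev}{t_{\mathrm{rev}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rbar}{\bar{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\title{The Logarithmic Price of Markov Randomness\\ and the Role of Time Reversal}
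\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time bounds for stochastic gradient descent ({\sf SGD}) on Markov data usually exceed their i.i.d.\ counterparts by the mixing time and a logarithm. We show that in general no algorithm can avoid this logarithm. There are classes of convex problems whose minimax error is $\Theta(\sqrt{1/N})$ with $N$ independent samples and $\Theta(\sqrt{\log(N)/N})$ with $N$ samples from a chain that mixes in three steps. The cause is slow mixing of the time-reversed chain. If the chain mixes in $a$ steps and its reversal in $b\geq 8a$ steps, then, in the worst case over problem classes, matching $n$ independent samples takes
\[
\Theta\big(n\cdot\min\{b,\ a\log n\}\big)
\]
Markov samples. One reduction attains this bound on every class: run the i.i.d.\ method, unchanged, on states drawn uniformly from the trajectory. It needs no boundedness of the losses, gradients, or iterates.
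\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic gradient descent ({\sf SGD}) and related methods minimize an expected loss $f(x)=\Eset_\mu[\Gcal(x;\xi)]$ from samples of $\xi$. Most of their theory assumes that the samples are independent. In reinforcement learning and in optimization over networks, the samples are instead consecutive states of a Markov chain with stationary distribution $\mu$. A basic question is how many such samples are worth one independent sample.

Doan, Nguyen, Pham, and Romberg \cite{DNPR} study this question for {\sf SGD} on finite chains, without assuming bounded iterates or gradients. Their conclusion is that Markov sampling costs a logarithmic factor, which comes from waiting $\tmix\log(1/\alpha)$ steps for a bias to fall below the step size $\alpha$. Similar factors appear in \cite{Duchi,Srikant,Dorfman,Even,Beznosikov}. The mixing time $\tmix$ is known to be necessary \cite{Duchi,Bresler}. The status of the logarithm is less clear. It can be removed in particular settings, for example through the Poisson equation when the updates are smooth \cite{Karimi}, or from the leading term for the square loss \cite{Ziemann}. Recent analyses of specific methods include \cite{Sarkar,Fort}, and \cite{Bresler,Nakul} use experience replay to improve specific stochastic approximation schemes. For an arbitrary method, the standard tool is blocking \cite{Yu}: keep one state in every $\Ocal(\tmix\log n)$ and couple the retained states with independent ones. This loses the logarithm, as do conversions from delayed online learning \cite{Abeles}. It also needs bounded losses to give a bound in expectation.

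In this paper, we ask whether the logarithm is a defect of these arguments or a real loss of information. We compare the best error achievable from a trajectory with the best error achievable from independent samples on the same problem class. To our knowledge, no lower bound beyond the factor $\tmix$ was known for this comparison. We find that the logarithm is real, and that the mixing time $\trev$ of the time-reversed chain determines how much of it must be paid.

\subsection{Main contributions}
We show that the worst-case number of Markov samples per independent sample is of order $\min\{\tmix+\trev,\ \tmix\log n\}$.

Our main result is the lower bound (Theorem \ref{thm:lower}). For each horizon $N$ we construct a class of smooth, strongly convex problems on which $n\leq N$ independent samples give error $1/n$, while every algorithm has error $\Omega(\log(N)/N)$ on some stationary chain with $\tmix\leq3$. The construction covers the whole range between $\trev\approx\tmix$ and $\trev\approx\tmix\log N$. Corollary \ref{cor:single} gives a single convex class on which the logarithm is needed at all large horizons.

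The matching upper bounds (Theorems \ref{thm:two} and \ref{thm:one}) hold for uniform experience replay \cite{Lin} applied to an arbitrary i.i.d.\ method. They are multiplicative, so the range of the losses plays no role.

Three comments describe the scope. The lower bound concerns specially constructed classes, whose i.i.d.\ error is far below the generic bound in terms of their dimension and curvature. It therefore does not conflict with logarithm-free generic bounds. The upper bounds concern errors in function value and require storing samples. Finally, we have not tried to make the absolute constants small.

\section{Stochastic optimization under Markov randomness}\label{sec:setting}
Let $\Xcal$ be a set of decisions. A \emph{family} is a finite set $\Scal$ of states, each carrying a loss $\Gcal(\cdot;\xi):\Xcal\to\Rset$. Observing a state reveals its loss. For a nonnegative measure $q$ on $\Scal$, write
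\[
f_q(x)=\sum_{\xi\in\Scal}q(\xi)\Gcal(x;\xi),\qquad f_q^*=\inf_{x\in\Xcal}f_q(x).
\]
We observe a Markov chain $\xi_0,\xi_1,\ldots$ on $\Scal$ with transition matrix $P$ and stationary distribution $\mu$. The goal is to minimize $f=f_\mu$, whose optimal value is $f^*=f^*_\mu$.

Let $A$ be a possibly randomized method that maps $n$ states to a decision, such as $n$ steps of {\sf SGD}. Its i.i.d.\ error under a distribution $q$ is
\[
r(q)=\Eset\big[f_q(A(\zeta_1,\ldots,\zeta_n))\big]-f_q^*,\qquad \zeta_1,\ldots,\zeta_n\text{ i.i.d.\ with law }q.
\]
\emph{Uniform replay} applies $A$ to a trajectory of length $2N$ by returning
\begin{align}
\xhat=A(\xi_{I_1},\ldots,\xi_{I_n}),\qquad I_1,\ldots,I_n\text{ i.i.d.\ uniform on }\{N,\ldots,2N-1\}.\label{eq:replay}
\end{align}
The indices can be drawn in advance, so at most $n$ states are stored.

A \emph{problem class} is a collection of families with the same decision set. Examples are all families of convex losses with a given gradient bound, or all such families with a common minimizer. An algorithm knows the class, but not the family, the distribution, or the chain. The i.i.d.\ minimax error of the class is
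\[
R(n)=\inf_A\ \sup_{\Scal}\ \sup_{q}\ r(q),
\]
where $q$ ranges over \emph{all} distributions on the family $\Scal$. We do not require a class to be closed under unions of families, and the classes in our lower bound are not.

\subsection{Assumptions and Preliminaries}
\begin{assump}\label{as:chain}
The chain is irreducible and aperiodic on the finite set $\Scal$. Each loss is measurable and bounded below.
\end{assump}
Let $\varepsilon(t)=\max_\xi\|P^t(\xi,\cdot)-\mu\|_{\mathrm{TV}}$, and let $\tmix$ be the least $t\geq1$ with $\varepsilon(t)\leq1/4$. Recall that $\varepsilon$ is nonincreasing, that $\varepsilon(t+t')\leq2\varepsilon(t)\varepsilon(t')$, and that $\varepsilon(j\tmix)\leq2^{-j}$ \cite[Chapter 4]{LP}. Let $\trev$ be the mixing time of the reversal $\hat P(\xi,\xi')=\mu(\xi')P(\xi',\xi)/\mu(\xi)$. For a reversible chain, $\trev=\tmix$.

For a problem class, $R_{a,b}(N)$ denotes the minimax value of $\Eset[f(\text{output})]-f^*$ for algorithms that read $N$ consecutive states. The worst case is over the families in the class, all chains with $\tmix\leq a$ and $\trev\leq b$, and all initial distributions.

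Let $\Pi$ be the matrix with all rows equal to $\mu$, and let $\tau$ be the least $t\geq1$ with $P^t\geq\Pi/2$ entrywise. For $t\geq\tau$, the matrix $2P^t-\Pi$ is stochastic and preserves $\mu$. Consequently $P^t\geq(1-2^{-\lfloor t/\tau\rfloor})\Pi$. Moreover,
\begin{align}
\tau\leq2(\tmix+\trev).\label{eq:tau}
\end{align}
This is the usual argument for the separation distance \cite{LP}. The distributions $p=P^{2\tmix}(\xi,\cdot)$ and $p'=\hat P^{2\trev}(\xi',\cdot)$ are within $1/8$ of $\mu$, so the Cauchy--Schwarz inequality gives
\[
\frac{P^{2\tmix+2\trev}(\xi,\xi')}{\mu(\xi')}=\sum_z\frac{p(z)p'(z)}{\mu(z)}\geq\Big(\sum_z\min\{p(z),p'(z)\}\Big)^2\geq\frac9{16}.
\]

The upper bounds make one assumption about the method $A$.
\begin{assump}\label{as:alg}
The number $\rmax=\sup_q r(q)$ is finite.
\end{assump}
We also use a local version of $\rmax$. Call a random distribution $q$ \emph{admissible} if $\Eset[q]=\mu$ and $\mathrm{Var}\ip{q}{\phi}\leq\mathrm{Var}_\mu(\phi)/n$ for every $\phi\in\Rset^\Scal$. Define
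\[
\rbar=\sup\{\Eset[r(q)]:q\text{ admissible}\}\leq\rmax .
\]
If $r$ is bounded by a concave function of $q$, then $\rbar$ is at most the value of that function at $\mu$.

It is convenient to normalize the losses. Since $\mu$ has full support and the losses are bounded below, the loss vectors of a minimizing sequence for $f$ have a limit point $u\in\Rset^\Scal$. It satisfies $\ip{\mu}{u}=f^*$ and $\ip{\nu}{u}\geq f_\nu^*$ for every measure $\nu\geq0$. Set
\[
\ell(x,\xi)=\Gcal(x;\xi)-u(\xi),\qquad W(\nu)=\ip{\nu}{u}-f^*_\nu=\sup_x\,\{-\ip{\nu}{\ell(x,\cdot)}\}.
\]
Then $\ip{\mu}{\ell(x,\cdot)}=f(x)-f^*\geq0$. The function $W$ is nonnegative, convex, and positively homogeneous, and $W(\mu)=0$. Hence
\begin{align}
W(\nu+t\mu)\leq W(\nu)\qquad\text{for all }t\geq0.\label{eq:mono}
\end{align}
Let $h(q)\in\Rset^\Scal$ be the expectation of $\ell(A(\zeta_1,\ldots,\zeta_n),\cdot)$ under i.i.d.\ samples from $q$, so that $\ip{q}{h(q)}=r(q)-W(q)$. The following lemma takes the place of a boundedness assumption.

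\begin{lem}\label{lem:range}
Suppose that Assumptions \ref{as:chain} and \ref{as:alg} hold.
\begin{enumerate}
\item[(i)] For every distribution $q$, we have $\|h(q)-h(\mu)\|_\infty\leq88n^2\rmax$ and $\ip{\mu}{h(q)}\leq90n^2\rmax$.
\item[(ii)] For every random distribution $q$ with mean $\mu$, both $\Eset\ip{\mu}{h(q)}$ and $\Eset[W(q)]$ are at most $90n^3\rbar$.
\end{enumerate}
\end{lem}
\begin{proof}
If two distributions satisfy $p\leq\kappa p'$, then $p^{\otimes n}\leq\kappa^np'^{\otimes n}$. Since $f_{p'}-f_{p'}^*$ is nonnegative,
\begin{align}
0\leq\ip{p'}{h(p)}+W(p')\leq\kappa^nr(p').\label{eq:change}
\end{align}
Taking $p'$ with full support shows that $h$ is finite.

Let $\eta=1/(n+1)$, so that $(1-\eta)^{-n}\leq e$. Suppose that $(1-\eta)p\leq p'$. For any distribution $\rho$, put $p''=(1-\eta)p'+\eta\rho$. By \eqref{eq:change}, the vector $D=h(p)-h(p')$ satisfies $|\ip{p'}{D}|\leq e\,r(p')$ and $|\ip{p''}{D}|\leq e^2r(p'')$. Therefore
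\begin{align}
|\ip{\rho}{h(p)-h(p')}|\leq(n+1)\big(e\,r(p')+e^2r(p'')\big).\label{eq:step}
\end{align}
Divide the segment from $q$ to $\mu$ into $2n+2$ equal parts. The endpoints of each part satisfy $(1-\eta)p\leq p'$, where $p'$ is the endpoint nearer to the midpoint of the segment. Summing \eqref{eq:step} gives $|\ip{\rho}{h(q)-h(\mu)}|\leq22(n+1)^2\rmax$. Since $\ip{\mu}{h(\mu)}=r(\mu)$, this proves (i).

For (ii), every random distribution $p$ with mean $\mu$ satisfies $\Eset[r(p)]\leq n\rbar$. Indeed, the distribution that equals $p$ with probability $1/n$, and $\mu$ otherwise, is admissible. For $\rho\in\{\mu,q\}$, all distributions in the preceding sum have mean $\mu$. Thus $\Eset|\ip{\rho}{h(q)-h(\mu)}|\leq88n^3\rbar$. The case $\rho=\mu$ gives the first bound. The case $\rho=q$ gives the second, because $W(q)=r(q)-\ip{q}{h(q)}$ and $\Eset\ip{q}{h(\mu)}\geq0$.
\end{proof}

\section{Finite-time analysis under Markov randomness}\label{sec:analysis}
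We first prove the lower bound. We then analyze uniform replay in two cases: when the chain mixes quickly in both directions of time, and when it does so only in the forward direction. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{Lower bound: slowly mixing reversal}\label{sec:lower}
We construct here a class with
\[
R(n)\leq\frac1n\quad(n\leq N),\qquad R_{a,b}(N)\gtrsim\frac{\min\{b,\ a\log(N/a)\}}{N}.
\]
We begin with a finite decision set and pass to convex losses at the end. Let $H$ be an integer larger than a suitable absolute constant, and let $s$ be an integer with $2\leq s\leq\frac12\log_2H$. Set
\[
k=\lceil\log_2H\rceil,\qquad\gamma=\frac{sk}{H},\qquad Q=\Big\lceil\frac{100\cdot2^{-s}}{\gamma}\Big\rceil .
\]
Fix an integer $J\geq H^3$. Let $K$ be sufficiently large in terms of $H$ and $J$, and call the elements of $\{1,\ldots,K\}$ \emph{labels}.

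An \emph{instance} consists of $Q$ \emph{groups}, each containing $2J$ \emph{paths}. A path is a sequence of $s+1$ labels, and its last label is its \emph{end}. No label occurs twice in an instance. A set $T$ of labels \emph{isolates} a path if it contains the end and no other label of that path. It \emph{satisfies} a group if it isolates at least $k$ of the group's paths.

There are two types of decisions. A decision of type I is a set $T$ of at most $J$ labels. A decision of type II is a set $V$ of exactly $J$ labels. The family of an instance has one state for each of its labels, one for each group, and one further state $\star$. The losses are as follows.
\begin{center}
\begin{tabular}{l|cc}
state & loss of $T$ (type I) & loss of $V$ (type II)\\\hline
label $z$ & $0$ & $\one\{z\in V\}$\\
group $g$ & $\one\{T\text{ does not satisfy }g\}$ & $0$\\
$\star$ & $0$ & $H^2\,\one\{V\text{ contains a label that is not an end}\}$
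\end{tabular}
\end{center}
The class consists of the families of all instances. Taking $k$ ends from each group gives a decision with zero loss at every state, so $f_q^*=0$ for every $q$. The loss of a group reveals its ends, since its minimal zero-loss sets of type I are the $k$-sets of ends. It also reveals which labels lie on each path, by showing which additions spoil such a set.

The idea is that independent samples tend to contain an end without the rest of its path. Our chain will reach an end only after visiting the rest of the path, at a time the algorithm cannot recognize. To isolate paths, the algorithm must then discard $s$ observations for each one it keeps. Decisions of type II make the i.i.d.\ guarantee valid for every distribution, including those under which isolated paths are rare. The next two lemmas treat the two kinds of sampling.

\begin{lem}\label{lem:iid}
This class satisfies $R(n)\leq17k/n$ for $n\leq J$, and $R(n)\leq Q/n$ for all $n$.
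\end{lem}
\begin{proof}
For the second bound, return $k$ ends from each observed group as a decision of type I. The expected loss is $\sum_gq(g)(1-q(g))^n\leq Q/n$.

For the first bound, draw $n'\sim\mathrm{Poisson}(n/4)$. If $n'>n/2$, return the empty set. This contributes at most $(e/4)^{n/4}\leq12/n$ to the expected loss. Otherwise, let $T$ be the set of label states among the first $n'$ samples. Search the last $\lfloor n/2\rfloor$ samples for a group that $T$ does not satisfy.

If there is none, return $T$. This case contributes at most $\max_{p\in[0,1]}p(1-p)^{\lfloor n/2\rfloor}\leq2/n$.

If such a group $g$ is found, at least $J$ of its paths are disjoint from $T$. Return the ends of $J$ of them as a decision of type II. Let $U_g$ be the total $q$-mass of the ends of the paths of $g$ that are disjoint from $T$, and let $I_g$ be the number of paths of $g$ that $T$ isolates. The loss in this case is at most
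\[
U=\max_g\,U_g\one\{I_g<k\}.
\]
To bound $\Eset[U]$, define $T$ from an untruncated Poisson sample. Labels then belong to $T$ independently, and $e^{nU_g/8}2^{-I_g}$ is a product of independent factors, one for each path. The factor of a path with end $z$ equals $1$ if another label of the path lies in $T$. Otherwise its conditional expectation is
\[
y+\tfrac12(1-y^2)\leq1,\qquad\text{where }y=e^{-nq(z)/8}.
\]
Thus $\Eset[e^{nU/8}]\leq1+Q2^k\leq e^{2k}$, where we used $Q\leq H\leq2^k$. Jensen's inequality gives $\Eset[U]\leq16k/n$. The three contributions sum to at most $17k/n$.
\end{proof}

The chain is a labeled version of the winning streak chain, the standard example of a chain that mixes faster than its reversal \cite{LP}. Let $\nu$ select a uniform group with probability $\gamma$, the state $\star$ with probability $H^{-2}$, and otherwise the first label of a uniform path. From a label that is not an end, the chain $P$ advances along the path with probability $1/2$ and otherwise restarts from $\nu$. From every other state it restarts from $\nu$. For an integer $\lambda\geq1$, let $P_\lambda=(1-1/\lambda)I+P/\lambda$.

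\begin{lem}\label{lem:markov}
The chain $P_\lambda$ has $\tmix\leq3\lambda$ and $\trev\leq12\lambda s$. Every algorithm that reads at most $\lambda H/8$ consecutive states of the stationary chain $P_\lambda$ has expected loss at least $\gamma/4800$ on some instance.
\end{lem}
\begin{proof}
\emph{Step 1: stationary distribution and mixing.} Call the stretch from one restart to the next an \emph{excursion}. Its mean length $Z$ lies in $[1,2]$. If $z$ lies $i$ steps after the start $z_0$ of its path, then $\mu(z)=2^{-i}\nu(z_0)/Z$. The same formula holds for the other states, with $i=0$ and $z_0=z$. In particular,
\[
\mu(g)\geq\frac{\gamma}{2Q},\qquad\mu(\star)\geq\frac1{2H^2},\qquad\mu(z)\geq\frac{2^{-s}}{8JQ}\quad\text{for every end }z.
\]
Every decision of type II therefore has $f\geq\min\{1/2,\,2^{-s}/(8Q)\}\geq\gamma/1600$. Every decision of type I that satisfies at most $Q/2$ groups has $f\geq\gamma/4$. Call the remaining decisions \emph{successful}.

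Each row of $P_\lambda$ dominates $\nu/(2\lambda)$. Hence $\varepsilon(t)\leq(1-1/(2\lambda))^t$ and $\tmix\leq3\lambda$. Next, $P^{s+1}(\xi,z)\geq2^{-i-1}\nu(z_0)\geq\mu(z)/2$, so $P^t\geq\frac78\Pi$ for $t\geq3(s+1)$. By Chebyshev's inequality, $8\lambda(s+1)$ steps of $P_\lambda$ include at least $3(s+1)$ steps of $P$ with probability at least $7/8$. Thus $P_\lambda^{8\lambda(s+1)}\geq\frac34\Pi$. This inequality is invariant under time reversal, so $\trev\leq8\lambda(s+1)\leq12\lambda s$.

\emph{Step 2: what the algorithm sees.} Choose the instance uniformly at random. In Steps 2--4 we show that an algorithm reading the states of $P$ at times $1,\ldots,H$, started from $\nu$, is successful with probability at most $1/4$. We allow it to see the ordered paths of each group that it observes.

Regard the chain as moving on the unlabeled positions of an instance, independently of the labels. Draw in advance the groups used at its first $2sk$ visits to group states, and call these groups \emph{exposed}. A position on a path of any other group is \emph{hidden}. A time is \emph{hidden} if the chain is then at a hidden position. Let $\Ecal$ record the list drawn in advance, the labels of the exposed groups, the set of all hidden times, and the position of the chain at every other time.

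Given $\Ecal$, draw distinct labels $\omega_t$, one for each hidden time $t\leq H$. Draw them uniformly from the labels not used by exposed groups, and independently of the hidden positions. If no path is entered twice by time $H$, assign $\omega_t$ to the position visited at time $t$, and label the remaining positions uniformly with unused labels. Otherwise, label all hidden positions afresh. In either case the instance is uniform and independent of the trajectory of positions.

Run the algorithm on the observations described by $(\Ecal,\omega)$, and let $T'$ be its output. Set $T'=\emptyset$ if the output has type II, or if $\star$ or an unexposed group is visited by time $H$. Consider four events:
\begin{itemize}
\item $\star$ is visited by time $H$. This has probability at most $1/H$.
\item There are more than $2sk$ visits to group states by time $H$. Their number is dominated by a $\mathrm{Binomial}(H,\gamma)$ variable, so this has probability at most $1/(sk)$.
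\item Some path is entered twice by time $H$. This has probability at most $H^2/(2JQ)\leq1/H$.
\item $T'$ contains the label of a hidden position not visited by time $H$. Outside the preceding event, these labels are drawn after $T'$ is determined. Since $|T'|\leq J$, the additional probability is at most $1/H$ when $K$ is large.
\end{itemize}
Their union has probability at most $1/10$. Outside it, the actual output either has type II or equals $T'$.

\emph{Step 3: ends cannot be located.} We claim that for every hidden time $t$,
\begin{align}
\Pset(\text{the chain is at an end at time }t\mid\Ecal)\leq4\cdot2^{-s}.\label{eq:end}
\end{align}
Given the exposed groups, each excursion is hidden independently, with probability
\[
\vartheta\geq1-\gamma-H^{-2}-\frac{2sk}{Q}\geq1-\frac1{2s}.
\]
The last inequality holds because $2^s\leq\sqrt H$ and $H$ is large. A hidden excursion has length $l$ with probability $p_l$, where $p_l=2^{-l}$ for $l\leq s$ and $p_{s+1}=2^{-s}$.

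Consider a maximal run of $m$ hidden times. Given $\Ecal$, its division into excursions of lengths $l_1,l_2,\ldots$ has probability proportional to $\prod_i(\vartheta p_{l_i})$. Let $z_m$ be the sum of these weights, with $z_0=1$. Concatenation gives $z_{i+j}\geq z_iz_j$. Each of the $2^s$ compositions of $s+1$ has weight at least $(\vartheta/2)^{s+1}$, so $z_{s+1}\geq\vartheta^{s+1}/2$. An end cannot occur in the first $s$ places of the run. In place $i+s+1$ it occurs with probability
\[
\frac{z_i\,\vartheta2^{-s}\,z_{m-i-s-1}}{z_m}\leq\frac{\vartheta2^{-s}}{z_{s+1}}\leq2\vartheta^{-s}2^{-s}\leq4\cdot2^{-s}.
\]

\emph{Step 4: few paths are isolated.} Call $t\in\{s+1,\ldots,H\}$ \emph{selected} if the times $t-s,\ldots,t$ are hidden, $\omega_t\in T'$, and none of $\omega_{t-s},\ldots,\omega_{t-1}$ lies in $T'$. Selected times are more than $s$ apart, so there are at most $H/s$ of them. Given $\Ecal$, they are independent of the hidden positions. By \eqref{eq:end}, the number $S$ of selected times at which the chain is at an end satisfies
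\[
\Eset[S]\leq4\cdot2^{-s}H/s\leq Qk/25.
\]
Outside the four events, each hidden path isolated by $T'$ was traversed in full and contributes one time to $S$. Success then requires $S\geq(Q/2-2sk)k\geq Qk/3$. By Markov's inequality, the success probability is at most $3/25+1/10\leq1/4$.

\emph{Step 5: stationarity and laziness.} We can simulate the first $\lfloor\lambda H/8\rfloor$ states of $P_\lambda$ from $H$ states of $P$ by discarding the first $\lfloor H/2\rfloor$ states and inserting random repetitions. The initial law of the simulation is within $2^{-\lfloor H/2\rfloor}$ of $\mu$. It runs out of states with probability at most $1/4$, by Markov's inequality. An algorithm for the stationary chain $P_\lambda$ is therefore unsuccessful with probability at least $1/2-2^{-\lfloor H/2\rfloor}\geq1/3$. By Step 1, its expected loss, averaged over instances, is at least $\gamma/4800$.
\end{proof}

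These two lemmas give our main theorem.

\begin{thm}\label{thm:lower}
Let $a\geq3$, $b\geq8a$, and $N\geq Ca$ be integers. There is a problem class of smooth, strongly convex losses on some $\Rset^d$ such that
\[
R(n)\leq\frac1n\quad\text{for all }n\leq N,\qquad R_{a,b}(N)\geq c\,\frac{\min\{b,\ a\log(N/a)\}}{N}.
\]
The lower bound holds even when the chain starts from its stationary distribution.
\end{thm}
\begin{proof}
Use the construction with
\[
\lambda=\lfloor a/3\rfloor,\quad H=\lceil8N/\lambda\rceil,\quad s=\min\big\{\lfloor b/(4a)\rfloor,\ \lfloor\tfrac12\log_2H\rfloor\big\},\quad J=\max\{H^3,N\}.
\]
By Lemma \ref{lem:markov}, $P_\lambda$ has $\tmix\leq a$ and $\trev\leq b$. Let $d$ be the number of decisions, and identify the decisions with the vertices of the probability simplex $\Sigma\subset\Rset^d$. Let $g_\xi\in\Rset^d$ be the loss vector of state $\xi$ divided by $34k$, and write $g_q=\sum_\xi q(\xi)g_\xi$. Define new losses by
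\begin{align}
\Gcal(x;\xi)=\ip{g_\xi}{x}+\frac L2\,\mathrm{dist}(x,\Sigma)^2+\frac\sigma2\|x\|^2.\label{eq:convex}
\end{align}
They are $\sigma$-strongly convex and have $(L+\sigma)$-Lipschitz gradients. Choose $\sigma=1/(2J)$ and $L=2J\max_\xi\|g_\xi\|^2$, with the maximum taken over all states in the class. If $\bar x$ is the projection of $x$ onto $\Sigma$, then
\[
f_q(x)\geq\ip{g_q}{\bar x}-\frac1{4J}\quad\text{for all }x,\qquad f_q(x)=\ip{g_q}{x}+\frac1{4J}\quad\text{at the vertices}.
\]
In particular, $|f_q^*|\leq1/(4J)$. Lemma \ref{lem:iid} now gives $R(n)\leq1/(2n)+1/(2J)\leq1/n$ for $n\leq N$.

Conversely, any output $x$ defines a randomized decision $\bar x$ for the finite problem. By Lemma \ref{lem:markov},
\[
R_{a,b}(N)\geq\frac{\gamma}{4800\cdot34k}-\frac1{2J}\geq\frac{cs}{H}.
\]
Substituting $s$ and $H$ completes the proof.
\end{proof}

The gradient noise in \eqref{eq:convex} is additive, so one gradient evaluation reveals $g_\xi$. Theorem \ref{thm:lower} therefore also holds when each sample provides a single gradient, as in \cite{DNPR}. Its class depends on the horizon. The following corollary removes this dependence.

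\begin{cor}\label{cor:single}
For every $\rho\in(0,1)$, there is a problem class of linear losses on a convex set such that $R(n)\leq17n^{-\rho}$ for all $n$, and $R_{3,\infty}(N)\geq c\,(\log(N)/N)^\rho$ for all $N\geq C$.
\end{cor}
\begin{proof}
For each large $H$, take a separate copy of the finite construction with $s=\lfloor\frac12\log_2H\rfloor$ and $J=\lceil H^{3/(1-\rho)}\rceil$. Let the decisions be the finitely supported mixtures of decisions from all copies, and extend the losses linearly. At the states of copy $H$, charge $\gamma$ for each decision from another copy. Then multiply all losses of these states by $w=(H/s)^{1-\rho}/k$.

The first sample identifies the copy. If $n\leq H/s$, a decision from another copy has loss $w\gamma=(s/H)^\rho\leq n^{-\rho}$. If $H/s<n\leq J$, Lemma \ref{lem:iid} gives error at most $17kw/n\leq17n^{-\rho}$. If $n>J$, it gives error at most $Qw/n\leq H^2/n\leq n^{-\rho}$.

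For the lower bound, apply Lemma \ref{lem:markov} with $\lambda=1$ and $H=8N$. Its proof is unchanged if the decisions from other copies are counted as unsuccessful. The error is at least $w\gamma/4800=(s/H)^\rho/4800$.
\end{proof}

\subsection{Convergence analysis: mixing in both directions}\label{sec:two}
We now show that slow mixing of the reversal is the only source of the logarithm. For any method $A$, uniform replay satisfies
\[
\Eset[f(\xhat)]-f^*\lesssim\rmax\qquad\text{as soon as}\qquad N\gtrsim(\tmix+\trev)\,n .
\]
Given the trajectory, the input of $A$ is exactly i.i.d., so $\xhat$ nearly minimizes the empirical loss. The difficulty is that $\xhat$ may overfit the states near those it was given. The first of two lemmas shows that the mere existence of $A$ limits how much \emph{any} decision can gain in this way. The idea of running a learner on resampled data to control the empirical optimal value comes from Shalev-Shwartz, Shamir, Srebro, and Sridharan \cite{SSSS}. Their bound is for bounded losses and loses a power of $n$. We avoid both restrictions by using a Dirichlet prior.

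Set $\theta=500n$, and let $Y_1,\ldots,Y_\theta$ be i.i.d.\ with law $\mu$. For $v\in[0,\infty)^\theta$, define
\[
F(v)=\Eset\Big[W\Big(\sum_{i=1}^\theta v_i(\delta_{Y_i}+\mu)\Big)\Big].
\]
This function is nonnegative, convex, and positively homogeneous. We write $|\nu|$ for the total mass of a measure $\nu$.

\begin{lem}\label{lem:overfit}
Suppose that Assumptions \ref{as:chain} and \ref{as:alg} hold.
\begin{enumerate}
\item[(i)] Let $\rho_1,\ldots,\rho_\theta$ be independent random distributions with mean $\mu$. If $0\leq c_i\leq v_i$ and $\beta\geq2\sum_iv_i$, then $\Eset[W(\beta\mu+\sum_ic_i\rho_i)]\leq F(v)$.
\item[(ii)] If $E=(E_1,\ldots,E_\theta)$ has i.i.d.\ standard exponential coordinates, then $\Eset[F(E)]\leq3000\,n\rbar$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Ignore indices with $v_i=0$. Draw $Y_i$ from $(c_i/v_i)\rho_i+(1-c_i/v_i)\mu$. The $Y_i$ are then i.i.d.\ with law $\mu$. Given the $\rho_i$, the measure $\sum_iv_i(\delta_{Y_i}+\mu)$ has mean $\sum_ic_i\rho_i+\sum_i(2v_i-c_i)\mu$. The claim follows from Jensen's inequality and \eqref{eq:mono}.

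(ii) Let $\Gamma_1,\ldots,\Gamma_\theta$ be independent random measures whose coordinates $\Gamma_i(\xi)$ are independent gamma variables with shape $\mu(\xi)$ and scale $1$. Put $\Gamma=\sum_i\Gamma_i$. We use three standard facts \cite{Ferguson}:
\begin{itemize}
\item $|\Gamma_i|$ is standard exponential and independent of $\Gamma_i/|\Gamma_i|\sim\mathrm{Dirichlet}(\mu)$.
\item $|\Gamma|$ has mean $\theta$ and is independent of $q=\Gamma/|\Gamma|\sim\mathrm{Dirichlet}(\theta\mu)$.
\item Under a $\mathrm{Dirichlet}(t\mu)$ prior, the posterior mean after samples $\zeta_1,\ldots,\zeta_j$ is $(t\mu+\sum_{i\leq j}\delta_{\zeta_i})/(t+j)$.
\end{itemize}
Let $\psi=\Eset[W(q)]$, which is finite because $W$ is bounded on distributions. Draw $Y_i$ from $\Gamma_i/|\Gamma_i|$. The conditional mean of $\Gamma_i$ given $|\Gamma_i|$ and $Y_i$ is $|\Gamma_i|(\mu+\delta_{Y_i})/2$. By Jensen's inequality,
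\begin{align}
\Eset[F(E)]\leq2\,\Eset[W(\Gamma)]=2\theta\psi.\label{eq:Fpsi}
\end{align}
It remains to show that $\psi\leq3\rbar$.

Let $\bar q_j$ be the posterior mean of $q$ after $j$ samples from $q$, and let $\psi_j=\Eset[W(\bar q_j)]$. Since $\bar q_j$ is a martingale, $\psi_j$ is nondecreasing. The distribution $q$ is admissible, because $\mathrm{Var}\ip{q}{\phi}=\mathrm{Var}_\mu(\phi)/(\theta+1)$. If $x$ is the output of $A$ on the first $n$ samples, then
\begin{align}
\rbar\geq\Eset\ip{q}{\ell(x,\cdot)}+\psi=\Eset\ip{\bar q_n}{\ell(x,\cdot)}+\psi\geq\psi-\psi_n.\label{eq:bayes}
\end{align}

We next show that $\psi_n\leq2\psi/3$. Given the $\Gamma_i$, draw independent Poisson counts $X_i(\xi)$ with means $\Gamma_i(\xi)/(e^4-1)$. Put $X=\sum_iX_i$ and $\kappa_i=|X_i|$. The $\kappa_i$ are i.i.d.\ with $\Pset(\kappa_i\geq j)=e^{-4j}$, which is the law of $\lfloor E_i/4\rfloor$. By memorylessness, $\Eset[E_i\mid\lfloor E_i/4\rfloor]=4\lfloor E_i/4\rfloor+c_0$ for a constant $c_0\in(0,1)$. Hence
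\[
\Eset[F(4\kappa+c_0\one)]\leq\Eset[F(E)]\leq2\theta\psi.
\]
The mean and the variance of $|X|$ both lie between $9n$ and $10n$. By Chebyshev's inequality, the event $B=\{n\leq|X|\leq18n\}$ has probability at least $3/4$. Given $\kappa$, the distributions $X_i/\kappa_i$ are independent with mean $\mu$, where we use $\mu$ itself if $\kappa_i=0$. On $B$ we have $4\theta\geq2\sum_i(4\kappa_i+c_0)$. Part (i) therefore gives
\[
\Eset[\one_BW(4\theta\mu+4X)]\leq2\theta\psi.
\]
On the other hand, $|X|$ is independent of $q$. Given $|X|=j$, the vector $X$ counts $j$ i.i.d.\ samples from $q$. The conditional mean of $W(4\theta\mu+4X)$ is thus $4(\theta+j)\psi_j$, which is at least $4\theta\psi_n$ when $j\geq n$. We conclude that $3\theta\psi_n\leq2\theta\psi$. Now \eqref{eq:bayes} gives $\psi\leq3\rbar$, and \eqref{eq:Fpsi} proves (ii).
\end{proof}

We will compare the empirical loss of $\xhat$ with $f(\xhat)$ at $m$ evenly spaced times. View $[0,1)$ as a circle, and associate the time $N+\lfloor Ny\rfloor$ with the point $y$. Let $y_0,\ldots,y_n$ be i.i.d.\ uniform points. We realize \eqref{eq:replay} by giving $A$ the states at the \emph{training points} $y_1,\ldots,y_n$, in an independent uniformly random order.

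The \emph{marks} $(y_0+j)/m$, $0\leq j<m$, divide the circle into $m$ equal open arcs. Let $Z_j$ be the state at mark $j$, and let $q_N$ be the empirical distribution of $\xi_N,\ldots,\xi_{2N-1}$. A uniformly chosen mark is a uniform point independent of the trajectory and of $\xhat$. Therefore
\begin{align}
\Eset\Big[\sum_{j=0}^{m-1}\ell(\xhat,Z_j)\Big]=m\,\Eset\ip{q_N}{h(q_N)}\leq m\,\Eset[r(q_N)].\label{eq:marks}
\end{align}

Toss an independent fair coin for each arc. An arc is a \emph{cut} if it contains no training point and its coin shows heads. Removing the cuts divides the circle into \emph{clusters}. A cluster is \emph{touched} if it contains a training point. The second lemma shows that touched clusters are small.

\begin{lem}\label{lem:cluster}
Let $m\geq6n$. Using additional independent randomness, one can construct i.i.d.\ standard exponential variables $E_1,\ldots,E_n$ with the following property. Whenever $\sum_{i\leq n}(9+8E_i)\leq m/2$, the touched clusters can be ordered so that the $i$th contains at most $8(1+E_i)$ marks.
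\end{lem}
\begin{proof}
Fix $y_0$. Inspecting an arc reveals its coin and the training points in it. In each round, take the first training point not yet located and inspect its arc. Then scan clockwise from that arc until a cut is met, and do the same counterclockwise. Stop when all touched clusters have been found, or as soon as more than $m/2$ arcs have been inspected. There are at most $n$ rounds.

Before the procedure stops, the unlocated training points are independent and uniform on at least $m/2$ uninspected arcs. Each new arc in a scan is therefore a cut with conditional probability at least $\frac12(1-2n/m)\geq1/3$. By sequential coupling, the numbers of uncut arcs in the two scans of round $i$ are at most $L_i-1$ and $L_i'-1$. Here all $L_i,L_i'$ are i.i.d.\ geometric variables on $\{1,2,\ldots\}$ with parameter $1/3$.

Round $i$ inspects at most $1+L_i+L_i'$ arcs. If it is completed, its cluster contains at most $L_i+L_i'$ marks. Since $\Eset[e^{L_i/8}]<1.55<\sqrt e$, we have $\Pset(L_i+L_i'>t)\leq e^{1-t/8}$. We may therefore couple so that $L_i+L_i'\leq8(1+E_i)$. Under the stated condition, at most $m/2$ arcs are inspected, and every round is completed.
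\end{proof}

\begin{thm}\label{thm:two}
Suppose that Assumptions \ref{as:chain} and \ref{as:alg} hold, and let $N\geq C\tau n$. For every initial distribution, the output of \eqref{eq:replay} satisfies
\[
\Eset[f(\xhat)]-f^*\leq\Big(1+C\sqrt{\frac{\tau n}{N}}\Big)\rbar+90n^2\,2^{-\lfloor N/\tau\rfloor}\rmax .
\]
The last term can be omitted if the chain is stationary.
\end{thm}
\begin{proof}
Let $m=\lfloor N/\tau\rfloor$. The law of $\xi_N$ dominates $(1-2^{-m})\mu$. Given any trajectory, the expected error is at most $90n^2\rmax$ by Lemma \ref{lem:range}(i). It therefore suffices to treat a stationary chain. Write $\Delta=\Eset[f(\xhat)]-f^*$, which is finite.

The matrix $2P^\tau-\Pi$ is a contraction on $L^2(\mu)$, so $P^t$ has norm at most $2^{-\lfloor t/\tau\rfloor}$ on mean-zero functions. Summing covariances gives $\mathrm{Var}\ip{q_N}{\phi}\leq4\tau\,\mathrm{Var}_\mu(\phi)/N$. Thus $q_N$ is admissible, and the right-hand side of \eqref{eq:marks} is at most $m\rbar$.

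We next split the chain at the cuts, in the manner of Nummelin \cite{Nummelin}. Given the points and the coins, generate the states at the marks and training points in chronological order. Suppose that two chronologically consecutive marks have no training point between them. Their time difference $t$ is at least $\tau$. Use the transition matrix $\Pi$ between them if the coin shows heads, and $2P^t-\Pi$ otherwise. Everywhere else, use the appropriate power of $P$. Averaging over the coins recovers the correct joint law.

Let $\Hcal$ be generated by the points, the coins, and the variables of Lemma \ref{lem:cluster}. All the matrices used preserve $\mu$. Given $\Hcal$, every generated state therefore has law $\mu$. Moreover, distinct clusters are conditionally independent. A cluster that wraps around the circle merely joins the first and last of the independent stretches. Put $\Delta_\Hcal=\Eset[f(\xhat)-f^*\mid\Hcal]\geq0$, and define
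\[
\Acal=\Big\{\sum_{i\leq n}E_i\leq\sqrt{mn}\Big\},\qquad\beta=32\theta+16\sqrt{mn},\qquad
v_i=\begin{cases}8(1+E_i),&i\leq n,\\16,&n<i\leq\theta.\end{cases}
\]
Since $m/n$ is large, we have $\beta\leq m/4$, and the conclusion of Lemma \ref{lem:cluster} holds on $\Acal$. Also $2\sum_iv_i\leq\beta$ on $\Acal$.

Let $D$ be the set of marks in touched clusters, and let $\nu_D=\sum_{j\in D}\delta_{Z_j}$. For $j\notin D$, the state $Z_j$ is conditionally independent of $\xhat$, so $\Eset[\ell(\xhat,Z_j)\mid\Hcal]=\Delta_\Hcal$. For the other marks, the definition of $W$ gives
\begin{align}
\sum_{j\in D}\ell(\xhat,Z_j)\geq-\beta\,(f(\xhat)-f^*)-W(\beta\mu+\nu_D).\label{eq:touched}
\end{align}
On $\Acal$, apply Lemma \ref{lem:overfit}(i) conditionally on $\Hcal$. Take $c_i$ to be the number of marks in the $i$th touched cluster and $\rho_i$ the empirical distribution of their states, with $c_i=0$ for unused indices. Since $|D|\leq\beta$, we obtain
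\begin{align}
\Eset\Big[\sum_j\ell(\xhat,Z_j)\,\Big|\,\Hcal\Big]\geq(m-2\beta)\Delta_\Hcal-F(v)\qquad\text{on }\Acal.\label{eq:good}
\end{align}
Extend $E_1,\ldots,E_n$ to an i.i.d.\ vector $E$ of length $\theta$. Then $v=8\Eset[E]+8\Eset[E\mid E_1,\ldots,E_n]$. By Jensen's inequality and Lemma \ref{lem:overfit}(ii), $\Eset[F(v)]\leq48000\,n\rbar$.

On the complement of $\Acal$ we use two crude bounds. First, $\ell(\xhat,Z_j)\geq-W(\delta_{Z_j})$, so Lemma \ref{lem:range}(ii) gives $\Eset[\ell(\xhat,Z_j)\mid\Hcal]\geq-90n^3\rbar$. Second, let $\hat q$ be the empirical distribution of the training states, which has conditional mean $\mu$. Drawing $n$ times with replacement from a list of length $n$ uses each entry once with probability $n!/n^n\geq e^{-n}$. The law of a random ordering of the training states is thus at most $e^n\hat q^{\otimes n}$. Hence
\[
\Delta_\Hcal\leq e^n\,\Eset[\ip{\mu}{h(\hat q)}\mid\Hcal]\leq90n^3e^n\rbar.
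\]
Finally, a Chernoff bound gives $\Pset(\Acal^c)\leq2^ne^{-\sqrt{mn}/2}$.

Combining these estimates with \eqref{eq:marks} and \eqref{eq:good} yields
\[
\Big(1-\frac{2\beta}m\Big)\Delta\leq\Big(1+\frac{48000\,n}{m}+180n^3(2e)^ne^{-\sqrt{mn}/2}\Big)\rbar .
\]
The last term in parentheses is at most $\exp(n(8-\frac12\sqrt{m/n}))$, which is at most $\sqrt{n/m}$ when $m/n$ is large. Since $\beta/m\leq C\sqrt{n/m}$, the theorem follows.
\end{proof}

As an illustration, we apply Theorem \ref{thm:two} to unprojected {\sf SGD} under the linear growth condition of \cite{DNPR}. Here we assume that each loss is strongly convex, and we use the weighted average of \cite{Lacoste}.

\begin{cor}\label{cor:sgd}
Suppose that Assumption \ref{as:chain} holds and the chain is stationary. Let each loss be $\sigma$-strongly convex on $\Rset^d$, with all subgradients at $x$ bounded in Euclidean norm by $M(1+\|x\|)$. Let $A$ take $n\geq k_0=\lceil16M^2/\sigma^2\rceil$ steps of {\sf SGD} from $x_0$, with $\alpha_k=4/(\sigma(k+k_0))$. Let it return the average of $x_0,\ldots,x_{n-1}$ with weights proportional to $k+k_0-1$. If $N\geq C\tau n$ and $x^*$ minimizes $f$, then
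\[
\Eset[f(\xhat)]-f^*\leq\frac{\sigma k_0^2\|x_0-x^*\|^2}{n^2}+\frac{36M^2(1+\|x^*\|)^2}{\sigma n}.
\]
\end{cor}
\begin{proof}
Consider i.i.d.\ samples from $q$, and let $x_q$ minimize $f_q$. Put $d_k=\Eset\|x_k-x_q\|^2$, $M_q=M(1+\|x_q\|)$, and $t=k+k_0$. The expected squared norm of the sampled subgradient is at most $2M^2d_k+2M_q^2$, and $2M^2\alpha_k\leq\sigma/2$. Expanding $d_{k+1}$ gives
\[
\Eset[f_q(x_k)]-f_q^*\leq\frac\sigma8\big((t-2)d_k-t\,d_{k+1}\big)+\frac{4M_q^2}{\sigma t}.
\]
Multiply by $t-1$ and sum. The weights total at least $n^2/2$, so
\[
r(q)\leq\frac{\sigma k_0^2\|x_0-x_q\|^2}{4n^2}+\frac{8M_q^2}{\sigma n}.
\]
Choose $g_\xi\in\partial\Gcal(x^*;\xi)$ with $\sum_\xi\mu(\xi)g_\xi=0$. Strong convexity gives $\|x_q-x^*\|\leq\|\sum_\xi q(\xi)g_\xi\|/\sigma$. Thus $\rmax$ is finite, and $\Eset\|x_q-x^*\|^2\leq k_0(1+\|x^*\|)^2/(16n)$ for admissible $q$. Substituting shows that $\rbar$ is at most half of the stated bound. Theorem \ref{thm:two} completes the proof.
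\end{proof}

\subsection{Convergence analysis: mixing in the forward direction}\label{sec:one}
It remains to show that, however slowly the reversal mixes, one logarithm is enough:
\[
\Eset[f(\xhat)]-f^*\lesssim\rmax\qquad\text{as soon as}\qquad N\gtrsim\tmix\,n\log(2n).
\]
Blocking \cite{Yu} gives such a bound with an additional term proportional to the range of the losses. Lemmas \ref{lem:range} and \ref{lem:overfit} allow us to remove that term.

\begin{thm}\label{thm:one}
Suppose that Assumptions \ref{as:chain} and \ref{as:alg} hold, and let $N\geq C\tmix\,n\log(2n)$. For every initial distribution, the output of \eqref{eq:replay} satisfies $\Eset[f(\xhat)]-f^*\leq2\rmax$.
\end{thm}
\begin{proof}
Put $t=\tmix\lceil\log_2(10^4n^2)\rceil$, $m=\lfloor N/t\rfloor$, and $\Lambda=88n^2\rmax$. Then $\varepsilon=\varepsilon(t)$ satisfies $\Lambda\varepsilon\leq\rmax/100$. By Lemma \ref{lem:range}(i), a nonstationary start adds at most $90n^2\varepsilon(N)\rmax\leq\rmax/100$ to the error. We may therefore assume stationarity. Write $\Delta=\Eset[f(\xhat)]-f^*$.

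Use the marks of Section \ref{sec:two}, which are now at least $t$ steps apart. This time, let $D$ be the set of marks adjacent to an arc that contains a training point. Then $|D|\leq2n$.

Condition on $y_0$ and on the event $j\notin D$. The training points are then i.i.d.\ uniform outside the two arcs adjacent to mark $j$. Given the trajectory, the input of $A$ is i.i.d.\ from a distribution $q^{(j)}$, which depends only on states at least $t$ steps from the mark. The joint law of the earlier such states, $Z_j$, and the later such states is within $2\varepsilon$ of the product of its three marginals in total variation. The earlier and later states are within $\varepsilon$ of being independent. Thus $(q^{(j)},Z_j)$ is within $3\varepsilon$ of the product of its marginals. Since $\|h(q^{(j)})-h(\mu)\|_\infty\leq\Lambda$,
\[
\Eset[\ell(\xhat,Z_j)\mid y_0,\,j\notin D]\geq\Eset[f(\xhat)-f^*\mid y_0,\,j\notin D]-6\Lambda\varepsilon.
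\]
Summing over the marks gives
\begin{align}
\Eset\Big[\sum_{j\notin D}\ell(\xhat,Z_j)\Big]\geq(m-2n)\Delta-6m\Lambda\varepsilon.\label{eq:far}
\end{align}

For the marks in $D$, use \eqref{eq:touched} with $\beta=2\theta=1000n$. Given the points, successive maximal couplings produce i.i.d.\ states $Y_j\sim\mu$, $j\in D$, with $\Pset(Y_j\neq Z_j)\leq\varepsilon$. Define $\widetilde W(\nu)=\sup_q\{-\ip{\nu}{h(q)}\}$. Then $\widetilde W\leq W$, and the choice $q=\nu/|\nu|$ gives $W(\nu)\leq\widetilde W(\nu)+|\nu|\rmax$. By Lemma \ref{lem:range}(i), the function $\widetilde W(\nu)+\ip{\nu}{h(\mu)}$ is $\Lambda$-Lipschitz in the $\ell_1$ norm. The added linear term has the same expectation for the $Y_j$ as for the $Z_j$. Therefore
\begin{align*}
\Eset[W(\beta\mu+\nu_D)]&\leq\Eset\Big[W\Big(\beta\mu+\sum_{j\in D}\delta_{Y_j}\Big)\Big]+4n\Lambda\varepsilon+1002\,n\rmax\\
&\leq4002\,n\rmax+4n\Lambda\varepsilon,
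\end{align*}
where the last step uses Lemma \ref{lem:overfit} and $F(\one)\leq\Eset[F(E)]$. Together with \eqref{eq:marks} and \eqref{eq:far}, this gives
\[
(m-1002n)\Delta\leq(m+4002n)\rmax+(6m+4n)\frac{\rmax}{100}.
\]
When $m/n$ is large, it follows that $\Delta\leq\frac32\rmax$.
\end{proof}

Combining the three theorems determines the price of Markov randomness.

\begin{cor}\label{cor:price}
For every problem class and all $1\leq a\leq b\leq\infty$,
\[
R_{a,b}(N)\leq2R(n)\qquad\text{whenever}\qquad N\geq Cn\min\{b,\ a\log(2n)\}.
\]
This requirement on $N$ cannot be lowered by more than a constant factor, since the classes of Theorem \ref{thm:lower} satisfy $R(n)\leq1/n$ for $n\leq N$ and
\[
R_{a,b}(N)=\Theta\Big(\frac{\min\{b,\ a\log(N/a)\}}{N}\Big).
\]
The class of Corollary \ref{cor:single} satisfies $R(n)=\Theta(n^{-\rho})$ and $R_{3,\infty}(N)=\Theta((\log(N)/N)^\rho)$.
\end{cor}
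\begin{proof}
We may assume that $R(n)$ is finite. Apply \eqref{eq:replay}, with $\lfloor N/2\rfloor$ in place of $N$, to methods whose worst-case i.i.d.\ error approaches $R(n)$. By \eqref{eq:tau}, $\tau\leq4b$. The first claim thus follows from Theorem \ref{thm:two} if the minimum equals $b$, and from Theorem \ref{thm:one} otherwise.

Taking the largest permitted $n$ gives the two upper bounds on the Markov errors. The matching lower bounds are Theorem \ref{thm:lower} and Corollary \ref{cor:single}. Finally, for the class of Corollary \ref{cor:single}, the first claim gives $R(n)\geq\frac12R_{3,\infty}(\lceil3Cn\log(2n)\rceil)\geq cn^{-\rho}$.
\end{proof}

\end{document}
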